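# Polylogarithmic-size polyhedral approximation for distributed aggregative games with semialgebraic action sets of dimension at most four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Nash equilibrium seeking can be carried out with quadratic programs in place of general projections once each action set is replaced by a polyhedron. We study how large these programs must be when auxiliary variables are allowed. We prove that every compact convex semialgebraic set of dimension at most four contains a polyhedron that approximates it to accuracy $h$ and is described by $(\log(1/h))^{C}$ linear inequalities. No smoothness or curvature is assumed. The exponent $C$ depends on the set, and the proof is nonconstructive. For strongly monotone aggregative games on such sets, under the usual Lipschitz and connectivity assumptions, this gives an exponentially convergent distributed algorithm for an $\epsilon$-Nash equilibrium whose subproblems have size polylogarithmic in $1/\epsilon$. A five-dimensional example shows that the restriction on the dimension is sharp.

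**Index Terms.** $\epsilon$-Nash equilibrium; Polyhedral approximation; Extended formulation; Semialgebraic set; Aggregative game.

## I. Introduction

Many distributed algorithms for Nash equilibria (NE) of aggregative games require each player to project repeatedly onto its action set [2], [3]. Xu, Chen, Qi and Hong [1] proposed to replace this set, offline, by an inscribed polyhedron. Each projection then becomes a quadratic program, and the dynamics converge exponentially to an $\epsilon$-NE. The cost lies in the size of the program. Hausdorff accuracy $h$ in $\mathbb R^n$ takes on the order of $h^{-(n-1)/2}$ vertices or facets, already for a ball [4]. This is exponential in the number of correct digits.

Auxiliary variables can remove this cost. Ben-Tal and Nemirovski [5] approximated a ball of fixed dimension by the projection of a polyhedron with $O(\log(1/h))$ facets, and their construction applies to second-order cone constraints. Scheiderer found second-order cone representations for all closed convex semialgebraic sets in the plane [6], and for compact ones with Nash-smooth, strictly positively curved boundary [7]. This route cannot cover dimension four: the nonnegative univariate quartics form a cone over a four-dimensional body that has no such representation [8]. On the negative side, the $3\times3$ semidefinite cone is not second-order cone representable [9], and lower bounds for polyhedral approximation of semidefinite constraints of growing order were proved in [10], [11].

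This paper determines the dimensions in which the scheme of [1] can be run with programs of size polynomial in the number of digits for *every* semialgebraic action set. The contributions are as follows.

- We prove that every compact convex semialgebraic set of dimension at most four has polyhedral approximations of polylogarithmic size (Theorem 1). This is the main result. Corners, flat faces and degenerate curvature are all allowed.
- We deduce that, under the assumptions of [1], games on such sets can be solved to accuracy $\epsilon$ with quadratic programs of polylogarithmic size, at an exponential rate independent of $\epsilon$ (Theorem 2).
- To show that four cannot be replaced by five, we include a short lower bound for the $3\times3$ semidefinite matrices of trace one (Theorem 3).

Section II gives the preliminaries and the game model. Section III proves the approximation theorem from two lemmas, and Section IV applies it to equilibrium seeking. Section V treats the five-dimensional example, and Section VI concludes. The longer proofs are in the appendices.

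## II. Aggregative game model

### A. Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Pi_K$ for the projection onto $K$, $H$ for the Hausdorff metric and $\Omega^\circ$ for the polar of $\Omega$. Logarithms are to base two. A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. Standard facts on such sets and on real closed fields can be found in [18].

A polyhedron has *size at most $s$* if it can be written as
$$\mathcal D=\{x:\ \exists w,\ Ax+A'w\le d\}\tag{1}$$
with at most $s$ inequalities and at most $s$ auxiliary variables.

The *nonnegative rank* of a function $S(a,b)$ is the least $r$ such that $S=\sum_{l=1}^r\alpha_l(a)\beta_l(b)$ with $\alpha_l,\beta_l\ge0$. It is subadditive under sums and under partitions of the domain into *rectangles*, that is, product sets. We use two elementary bounds.

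- **(R1)** If $S\ge0$ depends on $a$ only through a quantity with $r$ possible values, its nonnegative rank is at most $r$.
- **(R2)** Let $\alpha(a)$ range in a cube $Q\subset\mathbb R^5$, and let $c+\langle v,\beta(b)\rangle\ge0$ for all $v\in Q$ and all $b$. Then $c+\langle\alpha(a),\beta(b)\rangle$ has nonnegative rank at most $32$, since $\alpha(a)$ is a convex combination of the vertices of $Q$.

We describe partitions by *protocols*. Alice holds $a$, Bob holds $b$, and each message depends only on the sender's point and the earlier messages. The pairs with a given transcript form a rectangle. These protocols are proof devices, unrelated to the players' network.

The next lemma is an approximate form of Yannakakis' theorem [13], proved with the maximal-volume argument of [14].

**Lemma 1.** *Let $\Omega\subset\mathbb R^n$ be compact and convex with $0$ in its interior. Suppose that a function of nonnegative rank $r$ is uniformly within $\eta$ of $1-\langle x,y\rangle$ on $\Omega\times\Omega^\circ$. Then some polyhedron $\mathcal D$ of size at most $3r+2n+2$ satisfies*
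$$\big(1+2(r+n+1)\eta\big)^{-1}\Omega\subseteq\mathcal D\subseteq\Omega .$$

**Proof.** Let the function be $\sum_l\alpha_l(x)\beta_l(y)$, with no $\alpha_l$ identically zero. The affine functions
$$A_y(x,w)=1-\langle x,y\rangle-\sum_l\beta_l(y)w_l,\qquad y\in\Omega^\circ,$$
form a bounded family whose span has dimension at most $r+n+1$. Choose from the family a basis $A_{y_i}$ whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, every $A_y$ has coefficients in $[-2,2]$ in this basis.

Let $E$ be the set of $x$ for which some $w\ge0$ satisfies $|A_{y_i}(x,w)|\le\eta$ for all $i$. Taking $w=\alpha(x)$ gives $\Omega\subseteq E$. Conversely, $x\in E$ implies $\langle x,y\rangle\le1+2(r+n+1)\eta$ for all $y\in\Omega^\circ$. Dividing $E$ by this factor gives $\mathcal D$. $\square$

### B. Problem formulation

Player $i\in\{1,\dots,N\}$ chooses $x_i\in\Omega_i\subset\mathbb R^n$ to minimize
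$$J_i(\boldsymbol x)=f_i(x_i,\mathcal Q(\boldsymbol x)),\qquad \mathcal Q(\boldsymbol x)=\frac1N\sum_{j=1}^Nq_j(x_j).$$
Let $\boldsymbol\Omega=\prod_i\Omega_i$ and $F=(\nabla_{x_i}J_i)_i$. Let $U_i(x_i,\zeta_i)$ be the expression for $\nabla_{x_i}J_i$ with an estimate $\zeta_i$ substituted for $\mathcal Q(\boldsymbol x)$, and put $U=(U_i)_i$.

**Definition 1.** *A profile $\boldsymbol x\in\boldsymbol\Omega$ is an $\epsilon$-NE if $J_i(\boldsymbol x)\le J_i(y,\boldsymbol x_{-i})+\epsilon$ for all $i$ and all $y\in\Omega_i$. It is an NE if this holds with $\epsilon=0$.*

We keep the hypotheses of [1].

**Assumption 1.**

- Each $\Omega_i$ is nonempty, compact and convex.
- Each $J_i$ is $\varsigma$-Lipschitz on $\boldsymbol\Omega$, and $J_i$ and $q_i$ are continuously differentiable in $x_i$. The map $F$ is $\kappa$-strongly monotone on $\boldsymbol\Omega$.
- The map $U$ is $c_1$-Lipschitz in $\boldsymbol x\in\boldsymbol\Omega$ and $c_2$-Lipschitz in $\boldsymbol\zeta$. Each $q_i$ is $c_3$-Lipschitz on $\Omega_i$.
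- The communication digraph, with weights $a_{ij}$ and Laplacian $L$, is strongly connected and weight-balanced.

The *approximate game* has the same costs and nonempty polyhedral action sets $\mathcal D_i\subseteq\Omega_i$. Unlike [1], we do not require their vertices to lie on $\partial\Omega_i$. Each of the two games has a unique NE, which solves the variational inequality for $F$ on its action sets [25]. We call these equilibria $\boldsymbol x^*$ and $\boldsymbol x^{\mathcal D}$.

**Lemma 2.** *Under Assumption 1, if $H(\mathcal D_i,\Omega_i)\le h$ for all $i$, then $\boldsymbol x^{\mathcal D}$ is a $\varsigma h$-NE of the original game, and*
$$\kappa\|\boldsymbol x^{\mathcal D}-\boldsymbol x^*\|^2\le\sqrt N\,h\max_{\boldsymbol\Omega}\|F\| .\tag{2}$$

**Proof.** For $y\in\Omega_i$,
$$J_i(\boldsymbol x^{\mathcal D})\le J_i(\Pi_{\mathcal D_i}y,\boldsymbol x^{\mathcal D}_{-i})\le J_i(y,\boldsymbol x^{\mathcal D}_{-i})+\varsigma h .$$
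Let $\boldsymbol p=(\Pi_{\mathcal D_i}x_i^*)_i$. Strong monotonicity and the two variational inequalities give
$$\kappa\|\boldsymbol x^{\mathcal D}-\boldsymbol x^*\|^2\le\langle F(\boldsymbol x^{\mathcal D}),\boldsymbol x^{\mathcal D}-\boldsymbol x^*\rangle\le\langle F(\boldsymbol x^{\mathcal D}),\boldsymbol p-\boldsymbol x^*\rangle .$$
Since $\|\boldsymbol p-\boldsymbol x^*\|\le\sqrt Nh$, (2) follows. $\square$

The task is therefore to make $h$ small with polyhedra of small size.

## III. Problem approximation

By Lemma 1, it suffices to factorize a bilinear function approximately. In this section and in Appendices A and B, we fix compact semialgebraic sets
$$X,Y\subset\mathbb R^4\times\{1\}\quad\text{with}\quad\langle a,b\rangle\ge0\ \text{ on }X\times Y .$$
Let $0<\delta\le1/4$ and $\ell=\log(1/\delta)$. Implied constants may depend on $X$ and $Y$, but not on $\delta$.

Let $u(z)$ be the fourth coordinate of $z\in\mathbb R^5$. Its *digit at position* $i\in\mathbb Z$ is $\lfloor2^iu(z)\rfloor\bmod2$. Call a subset of $X$ or $Y$ *simple* if it is defined by the following two kinds of conditions:

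- a semialgebraic condition with arbitrary real parameters, taken from a finite list independent of $\delta$;
- prescribed digits of $u$ at $O(1)$ positions, each of absolute value $O(\ell)$.

**Lemma 3.** *There is an integer $m$ such that, for every $\delta$, the set $X\times Y$ has a partition into $\ell^{O(1)}$ rectangles $X'\times Y'$ with simple sides, each satisfying*
$$\langle a',b'\rangle\le m\big(\langle a,b\rangle+\langle a',b\rangle+\langle a,b'\rangle+\delta\big)\tag{3}$$
*for all $a,a'\in X'$ and $b,b'\in Y'$.*

Inequality (3) says that two caps of equal depth that meet are comparable. It is an analogue of the engulfing property of Monge–Ampère sections [15]. The proof, in Appendix A, is where the dimension matters. A persistent failure of (3) produces a nonnegative matrix coefficient of a unipotent group of matrices of order at most five. This coefficient must be a quartic in one variable, and a few digits of $u$ separate its two zeros. Real closed extensions of $\mathbb R$, which we use there, were applied to lifts in a different way in [6], [7].

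**Lemma 4.** *For small $\delta$, on each rectangle of Lemma 3 there is a function of nonnegative rank $\ell^{O(1)}$ that is uniformly within $O(\ell^2\delta)$ of $\langle a,b\rangle$.*

The proof, in Appendix B, telescopes over scales in the spirit of [5]. As in Kwan, Sauermann and Zhao [12], distant caps share factors, and the resulting errors are absorbed by their large slack. We certify these errors with the Karchmer–Wigderson protocol [16], whose connection with nonnegative rank was studied by Hrubeš [17].

**Theorem 1.** *Let $\Omega$ be a nonempty compact convex semialgebraic set of dimension at most four. There is a constant $C=C(\Omega)$ such that, for every $0<h\le1/4$, some polyhedron $\mathcal D\subseteq\Omega$ of size at most $(\log(1/h))^C$ satisfies $H(\mathcal D,\Omega)\le h$.*

**Proof.** Work in the affine hull of $\Omega$. If its dimension is less than four, take the product with a cube and project at the end. After a translation, we may assume that $\Omega\subset\mathbb R^4$ has $0$ in its interior.

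Put $X=\Omega\times\{1\}$ and $Y=(-\Omega^\circ)\times\{1\}$. By Lemmas 3 and 4, the function $1-\langle x,y\rangle$ is within $O(\ell^2\delta)$ of a function of nonnegative rank $\ell^{O(1)}$. Lemma 1 gives $\mathcal D\subseteq\Omega$ of size $\ell^{O(1)}$ with $H(\mathcal D,\Omega)\le\delta\ell^{O(1)}$.

Taking $\delta=h^2$ proves the claim for all $h$ up to some $h_0>0$. For larger $h$, use the polyhedron for $h_0$ and increase $C$. $\square$

**Remark 1.** The disk needs size of order $\log(1/h)$ [5], so only the power of the logarithm can be improved. Our proof gives no explicit value of $C$ and no efficient procedure for constructing $\mathcal D$. As in [1], the construction is regarded as an offline step.

## IV. Distributed algorithm

Let $\mathcal D_i$ be given in the form (1) by $A_i,A_i',d_i$. The projection of $x_i-\beta_1U_i(x_i,\zeta_i)$ onto $\mathcal D_i$ is the unique $y$-component of the solutions of the convex quadratic program
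$$\min_{y,w}\ \|x_i-\beta_1U_i(x_i,\zeta_i)-y\|^2\quad\text{s.t.}\quad A_iy+A_i'w\le d_i .\tag{4}$$

Put $c=c_1+c_2c_3$, and let $\lambda$ be the smallest positive eigenvalue of $(L+L^{\mathrm T})/2$. Choose the gains so that
$$0<\beta_1<\frac{2\kappa}{c^2},\qquad\beta_2>\frac{\beta_1c_2c_3(2+\gamma)}{\gamma\lambda},\qquad\text{where }\gamma=1-\sqrt{1-2\beta_1\kappa+\beta_1^2c^2}.\tag{5}$$
We use the dynamics of [1], [3] with (4) as the subproblem.

**Algorithm 1** (for player $i$).

*Initialization:* $x_i(0)\in\mathcal D_i$ and $\phi_i(0)=0$.

*Dynamics:* with $y_i$ obtained from (4),
$$\dot x_i=y_i-x_i,\qquad\dot\phi_i=\beta_2\sum_ja_{ij}(\zeta_j-\zeta_i),\qquad\zeta_i=\phi_i+q_i(x_i).$$

**Theorem 2.** *Suppose that Assumption 1 and (5) hold, and that each $\Omega_i$ is semialgebraic of dimension at most four. For $0<h\le1/4$ there are polyhedra $\mathcal D_i$, each depending only on $\Omega_i$ and $h$, with the following properties.*

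1. *Program (4) has at most $(\log(1/h))^{C(\Omega_i)}$ constraints and at most as many auxiliary variables.*
2. *Algorithm 1 converges exponentially, with a rate bound independent of $h$.*
3. *Its limit is a $\varsigma h$-NE of the original game and satisfies (2).*

**Proof.** Take $\mathcal D_i$ from Theorem 1. By Lemma 2, it remains to prove exponential convergence to $\boldsymbol x^{\mathcal D}$. We follow the small-gain argument of [3].

The trajectory stays in $\prod_i\mathcal D_i$ by convexity. The map $F$ is $c$-Lipschitz, so the exact projected step with step size $\beta_1$ is a contraction with factor $1-\gamma$. By weight balance, the blocks of $\boldsymbol\sigma=\boldsymbol\zeta-\mathbf 1_N\otimes\mathcal Q(\boldsymbol x)$ sum to zero. Hence the upper right derivatives of $e=\|\boldsymbol x-\boldsymbol x^{\mathcal D}\|$ and $s=\|\boldsymbol\sigma\|$ satisfy
$$\dot e\le-\gamma e+\beta_1c_2s,$$
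$$\dot s\le-\beta_2\lambda s+c_3\|\dot{\boldsymbol x}\|\le2c_3e-(\beta_2\lambda-\beta_1c_2c_3)s .$$
The coefficient matrix has nonnegative off-diagonal entries and does not depend on $h$. It is Hurwitz by (5), and the comparison principle gives the claim. $\square$

## V. A five-dimensional example

Let $\Sigma$ be the set of positive semidefinite $3\times3$ matrices of trace one, with the Frobenius metric. Taking $I_3/3$ as the origin identifies $\Sigma$ with a convex semialgebraic body in the unit ball of $\mathbb R^5$.

**Lemma 5.** *There is $c_0>0$ such that, for small $h$, every description (1) of a polyhedron $\mathcal D\subseteq\Sigma$ with $H(\mathcal D,\Sigma)\le h$ has at least $c_0h^{-1/4}$ inequalities.*

The proof is in Appendix C. Now take $N\ge2$, $\Omega_i=\Sigma$, and costs of demand response type,
$$J_i(\boldsymbol x)=\tfrac12\|x_i-z_i\|^2+\Big\langle x_i,\frac1N\sum_jx_j\Big\rangle,\qquad\|z_i\|\le5 .\tag{6}$$
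These costs satisfy Assumption 1.

**Theorem 3.** *Let $\mathcal D_i\subseteq\Sigma$ be polyhedra such that $\boldsymbol x^{\mathcal D}$ is an $\epsilon$-NE of the original game for every choice of the $z_i$ in (6). If $\epsilon$ is small, each $\mathcal D_i$ has size at least $c_0\epsilon^{-1/4}$.*

**Proof.** Let $p_i\in\Sigma$ be farthest from $\mathcal D_i$, at distance $h_i>0$. Put $x_i=\Pi_{\mathcal D_i}p_i$ and $\nu_i=(p_i-x_i)/h_i$. Choose $z_i$ so that $\nabla_{x_i}J_i(\boldsymbol x)=-(1+h_i)\nu_i$. Since $h_i\le\sqrt2$, we have $\|z_i\|\le5$.

The vector $\nu_i$ is an outer normal of $\mathcal D_i$ at $x_i$, so $\boldsymbol x=\boldsymbol x^{\mathcal D}$. By moving to $p_i$, player $i$ gains
$$(1+h_i)h_i-\big(\tfrac12+\tfrac1N\big)h_i^2\ge h_i .$$
Thus $h_i\le\epsilon$, and Lemma 5 applies. $\square$

## VI. Conclusion

All compact convex semialgebraic subsets of $\mathbb R^n$ admit polyhedral approximations of polylogarithmic size if and only if $n\le4$. The same threshold governs equilibrium seeking when the polyhedra are fixed before the costs are known. We have not determined whether the exponent in Theorem 1 can be taken independent of the set, or whether the polyhedra can be constructed in polylogarithmic time.

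## Appendix A. Proof of Lemma 3

### 1. Near-identity automorphisms

Let $\mathbb K\supseteq\mathbb R$ be a real closed field. We use the following notation.

- $z\preceq z'$ means $|z|\le C|z'|$ for some integer $C$, and $z\succ z'$ is its negation.
- $z\asymp z'$ means $z\preceq z'\preceq z$.
- $z\sim z'$ means that $z=z'=0$ or that $z/z'-1$ is infinitesimal.

The finite elements form a valuation ring $\mathcal O$, whose residue map is the standard part $\operatorname{st}:\mathcal O\to\mathbb R$. An extension of valued fields is *immediate* if it enlarges neither the value group nor the residue field. A valued field is *maximal* if it has no proper immediate extension. We use two classical results.

- **(F1)** Every valued field has a maximal immediate extension. In residue characteristic zero, an isomorphism of valued fields extends to any maximal immediate extensions of them [19]. Such an extension of $\mathbb K$ is again real closed, with the finite elements as its valuation ring.
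- **(F2)** If $Z\subseteq\mathbb K^d$ is semialgebraic, then $\operatorname{st}(Z\cap\mathcal O^d)$ is a semialgebraic subset of $\mathbb R^d$ [20].

Call a field embedding $\iota$ *near-identity* if $\iota z\sim z$ for every $z$ in its domain. Such an embedding preserves order.

**Lemma 6.** *If $\mathbb K$ is maximal, every near-identity embedding $\iota:\mathbb E\to\mathbb K$ of a subfield $\mathbb E$ extends to a near-identity automorphism of $\mathbb K$.*

**Proof.** First extend $\iota$ to the real closure of $\mathbb E$. For $z\ne0$ in this closure, $z^k\asymp e$ for some $k\ge1$ and $e\in\mathbb E$. An order-preserving embedding preserves $\operatorname{st}(z^k/e)$. Hence $(\iota z/z)^k\sim1$, and so $\iota z\sim z$.

Next adjoin a transcendence basis of $\mathbb R$ over the residue field of $\mathbb E$. Also adjoin positive elements whose values form a $\mathbb Q$-basis of the value group of $\mathbb K$ modulo that of $\mathbb E$. A nonzero polynomial over $\mathbb E$ in these new elements has the order of magnitude of its largest term. Letting $\iota$ fix the new elements therefore gives a near-identity extension. Pass to the real closure again.

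Now $\mathbb K$ is an immediate extension of both the domain and the image of $\iota$. By (F1), $\iota$ extends to an automorphism $g$ of $\mathbb K$. Each $z\in\mathbb K$ satisfies $z\sim e$ for some $e$ in the domain, so $gz\sim\iota e\sim z$. $\square$

### 2. Nonnegative matrix coefficients

**Lemma 7.** *Let $\mathfrak n$ be the Lie algebra generated by strictly upper triangular real $d\times d$ matrices $W_1,\dots,W_k$, where $d\le5$. Let $\varphi(g)=\bar b^{\mathrm T}g\bar a$ be nonnegative and not identically zero on $\exp\mathfrak n$. Suppose that $\varphi(I)=0$ and $\varphi(e^{W_i})=0$ for all $i$.*

*Then $d=5$ and $\mathfrak n=\mathbb RR$ for a matrix $R$ with $R_{45}\ne0$. Moreover, $s\mapsto\varphi(e^{sR})$ has at most two real zeros.*

**Proof.** Suppose first that $\bar b^{\mathrm T}P\bar a=0$ for every product $P$ of four elements of $\mathfrak n$. Then $W\mapsto\varphi(e^W)$ is a nonnegative polynomial of degree at most three on $\mathfrak n$ that vanishes at $0$. It is therefore a positive semidefinite quadratic form. On $[\mathfrak n,\mathfrak n]$ its degree is at most one, so it vanishes there. Its kernel also contains every $W_i$, and hence is all of $\mathfrak n$. This is a contradiction.

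So $\bar b^{\mathrm T}P\bar a\ne0$ for some such product. This forces $d=5$ and $\bar b_1\bar a_5\ne0$, and none of the four superdiagonal entries vanishes identically on $\mathfrak n$. Choose $R\in\mathfrak n$ with all four nonzero. Then $\bar b^{\mathrm T}R^4\bar a\ne0$. The vectors $e^{sR}\bar a$ span $\mathbb R^5$, and the covectors $\bar b^{\mathrm T}e^{sR}$ span its dual. Every matrix commuting with $R$ is a polynomial in $R$.

Let $\mathfrak n_j$ consist of the elements of $\mathfrak n$ whose first $j-1$ superdiagonals vanish. If $W\in\mathfrak n_3$, then $W^2=0$. The function $y\mapsto\varphi(e^{sR}e^{yW}e^{s'R})$ is then affine and nonnegative, hence constant. The spanning properties give $W=0$. Thus $\mathfrak n_3=0$.

If $W\in\mathfrak n_2$, then $[R,W]\in\mathfrak n_3=0$, so $W=cR^2+c'R^3+c''R^4$. The coefficient of $s^4$ in $\varphi(e^{sR+s^2yW})$ is
$$\bar b^{\mathrm T}R^4\bar a\,\Big(\frac1{24}+\frac{cy}2+\frac{c^2y^2}2\Big),$$
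and no higher power of $s$ occurs. If $c\ne0$, this coefficient has opposite signs at $cy=0$ and $cy=-1/2$, contradicting nonnegativity. Hence $c=0$, and $\mathfrak n_2=\mathfrak n_3=0$.

It follows that $\mathfrak n$ is abelian. Each of its elements is a multiple of $R$ plus an element of $\mathfrak n_2$, so $\mathfrak n=\mathbb RR$. Finally, $\varphi(e^{sR})$ is a nonnegative quartic and has at most two real zeros. $\square$

Write $X$ and $Y$ as finite unions of sets defined by non-strict polynomial inequalities [18]. Let $\Bbbk\subset\mathbb R$ be the countable field generated by their coefficients. The same inequalities define sets $X(\mathbb K)$ and $Y(\mathbb K)$, and $\langle a,b\rangle\ge0$ still holds on their product. Automorphisms act on vectors coordinatewise.

**Lemma 8.** *Let $a\in X(\mathbb K)$, $b\in Y(\mathbb K)$ and $t>0$. Let $\Gamma$ be the group generated by near-identity automorphisms $g_1,\dots,g_k$ of $\mathbb K$ that fix $\Bbbk$. Suppose that $\langle a,b\rangle\preceq t$ and $\langle g_ia,b\rangle\preceq t$ for all $i$, but $\langle ga,b\rangle\succ t$ for some $g\in\Gamma$. Then:*

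1. *$\langle g_i^{-1}a,b\rangle\succ t$ for some $i$;*
2. *there is $r\ne0$ such that the numbers $(u(g_ia)-u(a))/r$ are finite, with standard parts in $\{0,1\}$ that are not all zero.*

**Proof.** For $v\in\mathbb K^5$, let $\Lambda(v)$ be the $\mathcal O$-module spanned by $\Gamma v$. We claim that it is finitely generated, and use induction on the position of the last nonzero coordinate of $v$. Since $gz/z$ is a unit of $\mathcal O$ for $z\neq 0$, we may scale this coordinate to $1$. Then
$$\Lambda(v)=\mathcal Ov+\sum_{i,\pm}\Lambda(g_i^{\pm1}v-v),$$
because the right side contains $v$, is $\Gamma$-invariant and lies in $\Lambda(v)$. The induction hypothesis applies to each module in the sum, which proves the claim.

Gaussian elimination over the valuation ring $\mathcal O$ gives a basis $e_1,\dots,e_d$ of $\Lambda(a)$ whose last nonzero coordinates are in increasing positions. We can take $e_d=a$, since every $ga$ has last coordinate $1$.

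The elements of $\Gamma$ act trivially on the residue field. They therefore act linearly on the reduction $\mathbb R^d$ of $\Lambda(a)$ modulo infinitesimals. Call this representation $\rho$. Each $g$ preserves the position of the last nonzero coordinate of a vector, and preserves its value up to $\sim$. Hence $\rho(g)$ is upper unitriangular. Write $\rho(g_i)=e^{W_i}$.

Let $\mu=\max_j|\langle e_j,b\rangle|$. By hypothesis, $\mu\succ t$. Put $\bar b_j=\operatorname{st}(\langle e_j,b\rangle/\mu)$, and let $\bar a$ be the reduction of $a$. Then
$$\bar b^{\mathrm T}\rho(g)\bar a=\operatorname{st}(\langle ga,b\rangle/\mu).$$
This vanishes at the identity and at every $g_i$. It is not identically zero, because $\Gamma a$ spans $\Lambda(a)$.

We next show nonnegativity on the Lie group generated by the $e^{sW_i}$. By (F2), the reduction $\bar X$ of $X(\mathbb K)\cap\Lambda(a)$ is semialgebraic. It contains $\bar a$ and is invariant under $\rho(\Gamma)$, and $\bar b^{\mathrm T}x\ge0$ for $x\in\bar X$. The set $\{s:e^{sW_i}\bar X=\bar X\}$ is a semialgebraic subgroup of $\mathbb R$ containing $\mathbb Z$, so it equals $\mathbb R$. Thus the whole Lie group preserves $\bar X$.

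Lemma 7 now gives $d=5$ and $W_i=s_iR$. All $s_i$ lie in $\{0,s_*\}$ for some $s_*\ne0$, and at least one equals $s_*$. Since $-s_*$ is not a third zero, statement 1 follows.

For statement 2, take fourth coordinates in the expansion of $g_ia$ in the basis $e_j$. This gives
$$\operatorname{st}\frac{u(g_ia)-u(a)}{u(e_4)}=\rho(g_i)_{45}=s_iR_{45}.$$
Take $r=s_*R_{45}u(e_4)$. $\square$

### 3. The partition

List all polynomials over $\Bbbk$ in the variables $z=(z_1,\dots,z_5)$ and $w_1,w_2,\dots$ as $P_1,P_2,\dots$. Allowing repetitions, arrange that $P_i$ involves no $w_j$ with $j>2i-2$.

Given $m$ and $\delta$, *round* a real number as follows. If its absolute value is below $\delta^m$, round it to $0$. Otherwise keep its sign and round its absolute value down to an integer power of $1+1/m$. Consider the following protocol.

- For $i=1,\dots,m$, Alice announces the rounding $w_{2i-1}$ of $P_i(a,w)$, and Bob announces the rounding $w_{2i}$ of $P_i(b,w)$.
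- Form all scales $\omega=|w_i/w_j|^{1/k}$ with $i,j\le2m$, $w_iw_j\ne0$ and $1\le k\le m$. For each scale, Alice announces the digits of $u(a)$ at all positions within distance $m$ of $-\log\omega$. Bob does the same for $u(b)$.

Each $|w_j|$ is bounded by a constant depending only on $j$. For fixed $m$ there are therefore $\ell^{O(1)}$ transcripts, and their rectangles have simple sides.

If $a,a'$ lie in the same side of a rectangle, their digits agree throughout each window. So for each of its scales $\omega$,
$$|u(a)-u(a')|\le2^{1-m}\omega\quad\text{or}\quad|u(a)-u(a')|\ge2^{m-1}\omega .\tag{7}$$
The same holds for $b,b'$. We show that (3) holds for some $m$.

**Step 1: a limiting counterexample.** Suppose that for every $m$ there are $\delta_m$ and points $a_m,a_m',b_m,b_m'$ from one rectangle that violate (3). Then $\delta_m\to0$. Pass to a nonprincipal ultrapower of $\mathbb R$, and let $\delta$ be the class of $(\delta_m)$.

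Take the ring of elements bounded by a fixed power of $1/\delta$, modulo the ideal of elements smaller in absolute value than every fixed power of $\delta$. This is Robinson's asymptotic field [21]. It is real closed and contains $\mathbb R$. Let $\mathbb K$ be a maximal immediate extension of it.

The four sequences of points give $a,a'\in X(\mathbb K)$ and $b,b'\in Y(\mathbb K)$, and the messages give $w_1,w_2,\dots\in\mathbb K$. Put
$$t=\langle a,b\rangle+\langle a',b\rangle+\langle a,b'\rangle+\delta>0 .$$
Then $\langle a',b'\rangle\succ t$, and for every $i$,
$$P_i(a,w)\sim w_{2i-1}\sim P_i(a',w),\qquad P_i(b,w)\sim w_{2i}\sim P_i(b',w).\tag{8}$$

Let $\mathbb F=\Bbbk(w_1,w_2,\dots)$. By (8), every nonzero element of $\mathbb F(a)$ or $\mathbb F(b)$ is $\sim$ to some ratio $w_i/w_j$. Also by (8), the assignments $a\mapsto a'$ and $b\mapsto b'$ define near-identity embeddings of $\mathbb F(a)$ and $\mathbb F(b)$ over $\mathbb F$. Lemma 6 gives near-identity automorphisms $g,f$ fixing $\mathbb F$, with $ga=a'$ and $fb=b'$.

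**Step 2: reduction to one automorphism.** We have
$$\langle f^{-1}a,b\rangle\sim\langle a,b'\rangle\le t,\qquad\langle f^{-1}ga,b\rangle\sim\langle a',b'\rangle\succ t .$$
Apply Lemma 8 to the generators $g$ and $f^{-1}$. Either $\langle g^{-1}a,b\rangle\succ t$, or $\langle a,f^{-1}b\rangle\sim\langle fa,b\rangle\succ t$. Exchanging $X$ and $Y$ exchanges these alternatives, so we may assume the first. Lemma 8 for $g$ alone then shows that
$$r:=u(a')-u(a)\ne0 .$$

**Step 3: barriers around $a$ and $a'$.** Let $\sigma\in\{-\frac13,\frac13,\frac23,\frac43\}$. We claim that no point $x$ over a real closed extension of $\mathbb K$ has all three of the following properties:

- every polynomial over $\mathbb F$ has the same sign at $x$ as at $a$;
- $u(x)=u(a)+\sigma r$;
- $\langle x,b\rangle\le2t$.

Suppose that $x$ exists. We may take the extension maximal and extend $g$ to it by Lemma 6. The map $\mathbb F(a)\to\mathbb F(x)$ preserves order and fixes $\mathbb F$. It is near-identity, because each element of $\mathbb F(a)$ is $\sim$ to an element of $\mathbb F$. Thus $x=g'a$ for a near-identity automorphism $g'$ fixing $\mathbb F$.

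Apply Lemma 8 to $g$ and $g'$. For some $r'$, the standard parts of $r/r'$ and $\sigma r/r'$ lie in $\{0,1\}$ and are not both zero. This is impossible, and the claim follows.

By the compactness theorem, finitely many of the sign conditions already exclude such an $x$. So there is a set $Z\subseteq X(\mathbb K)$, semialgebraic over $\mathbb F$ and containing $a$ and $a'$, such that the function
$$\psi(s)=\inf\{\langle x,b\rangle:\ x\in Z,\ u(x)=s\}\in[0,+\infty]$$
is at least $2t$ at the four points $u(a)+\sigma r$. On the other hand, $\psi\le t$ at $u(a)$ and at $u(a)+r$.

**Step 4: the scale $r$ was announced.** The function $\psi$ is semialgebraic over $\mathbb F(b)$. By the monotonicity theorem, finitely many points of the real closure of $\mathbb F(b)$ cut the line into intervals on which $\psi$ is monotone. By Step 3, one of these points lies within $|r|/3$ of $u(a)$, and another lies within $|r|/3$ of $u(a)+r$.

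Their difference is $\asymp r$ and is algebraic over $\mathbb F(b)$. The value group of an algebraic extension lies in the divisible hull of the original one. Hence
$$|r|\asymp|w_i/w_j|^{1/k}$$
for some fixed $i,j,k$. So, for infinitely many $m$, the ratio of $|u(a_m)-u(a_m')|$ to an announced scale lies between two fixed positive constants. This contradicts (7) and proves Lemma 3. $\square$

## Appendix B. Proof of Lemma 4

Fix a nonempty rectangle $X'\times Y'$ from Lemma 3.

### 1. Local coordinates

For $a\in\mathbb R^5$ and $\delta\le t\le1$, define the norm
$$\|z\|_{a,t}=t\|z\|+\sup_{b\in Y'}\frac{t\,|\langle z,b\rangle|}{|\langle a,b\rangle|+t}.$$
It has the following properties.

- **(N1)** $t\|z\|\le\|z\|_{a,t}=O(\|z\|)$, and $\|a\|_{a,t}=O(t)$ for $a\in X'$.
- **(N2)** $\theta\|z\|_{a,t}\le\|z\|_{a,\theta t}\le\|z\|_{a,t}$ for $0<\theta\le1$.
- **(N3)** If $\|a'-a\|_{a,t}\le t/2$, then $\frac23\|z\|_{a,t}\le\|z\|_{a',t}\le2\|z\|_{a,t}$.
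- **(N4)** If $a,a'\in X'$ and some $b\in Y'$ has $\langle a,b\rangle\le t$ and $\langle a',b\rangle\le t$, then $\|\cdot\|_{a,t}$ and $\|\cdot\|_{a',t}$ agree within a factor $4m$.

The first three follow from the definition. The last follows from (3), which gives $\langle a',b'\rangle+t\le4m(\langle a,b'\rangle+t)$ for all $b'\in Y'$.

A *chart* is a matrix $ED$, where $E$ is an integer upper unitriangular matrix and $D$ is diagonal with entries that are integer powers of two. A matrix $T$ *$K$-fits* $(a,t)$ if
$$K^{-1}\|Tz\|\le\|z\|_{a,t}\le K\|Tz\|\quad\text{for all }z .$$

Every $(a,t)$ is $K$-fitted by a chart, with $K$ constant. Indeed, by John's theorem and the QR decomposition, any norm on $\mathbb R^5$ is within a constant factor of $\|E_1Dz\|$, with $E_1$ real unitriangular and $D$ as above. Integer column operations give $E_1=E_2E$, where $E_2$ is unitriangular with off-diagonal entries in $[-\frac12,\frac12]$. Both $E_2$ and $E_2^{-1}$ are bounded, so $ED$ fits. We enlarge $K$ so that $I$ $K$-fits every $(a,1)$.

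Charts are discrete in the following sense.

- **(D)** For $R\ge2$, only $R^{O(1)}$ matrices $G$ with $\|G\|,\|G^{-1}\|\le R$ have the form $T'T^{-1}$ with $T,T'$ charts.

To see this, write $G=E'D'D^{-1}E^{-1}$. Its diagonal is $D'D^{-1}$, so its entries are multiples of $2^{-\lfloor\log R\rfloor}$ bounded by $R$.

By (N1), a chart that $8K$-fits some $(a,t)$ has dyadic rational entries with $O(\ell)$ bits, and so does its inverse. Fix an integer $B=O(\ell)$ with the following properties. Each product $W$ of at most three such charts or inverses has $2^BW$ integral and entries of absolute value below $2^B$. Moreover, $B\ge\ell$, all prescribed digit positions lie in $[-B,B]$, and $|u|<2^B$ on $X\cup Y$.

Dyadic matrices can be reduced modulo odd primes, and charts remain invertible. Let $\mathcal P$ consist of the first $2B+1$ odd primes. Each $W$ as above is determined by its residues modulo the primes in $\mathcal P$.

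### 2. Finding a distinguishing prime

An *atomic test* of $W$ asks whether some point of $X'$, or of $Y'$, satisfies a semialgebraic condition involving $W$. The condition comes from a fixed finite list and may contain arbitrary real parameters.

**Lemma 9.** *Consider a Boolean combination of $O(1)$ atomic tests and the test "$W$ is a chart". Suppose that Alice holds a matrix $V$ that passes it and Bob holds a matrix $V'$ that fails it, both in the above range. Then a protocol with $\ell^{O(1)}$ transcripts finds $p\in\mathcal P$ with $V\not\equiv V'\pmod p$.*

**Proof.** Given a Boolean circuit of fan-in two and depth $k$, two parties holding an accepted and a rejected input can find a differing input bit by exchanging at most $k$ bits [16]. It therefore suffices to evaluate the test from the residues of $W$ in depth $O(\log\ell)$. The circuit may depend arbitrarily on the parameters.

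On integers with $O(\ell)$ bits, addition, multiplication, comparison and Chinese remaindering have depth $O(\log\ell)$ [22]. So does approximation of the roots of a polynomial of bounded degree to within $1$ [23]. Hence we can recover $2^BW$ and check whether $W$ is a chart.

For an atomic test with witness $x$, put $s=\lfloor2^Bu(x)\rfloor+2^{2B+1}$. The digit conditions prescribe certain bits of $s$. Call an integer in $[0,2^{2B+2})$ *admissible* if it has these bits. By quantifier elimination, the test asks whether some admissible $s$ satisfies a Boolean combination of sign conditions on $O(1)$ real polynomials of bounded degree in $(s,2^BW)$.

We may replace their coefficients by integers with $O(\ell)$ bits without changing any sign at the integer points in range. Indeed, after scaling, these signs impose linear constraints of the forms $\ge1$, $=0$ and $\le-1$ on $O(1)$ coefficients. The constraints are feasible and have integer data with $O(\ell)$ bits. Cramer's rule gives a rational solution with $O(\ell)$ bits.

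Consider the least admissible $s$ satisfying the sign conditions, if there is one. Either it is the least admissible integer, or one of the nonzero polynomials in $s$ has a root between it and the preceding admissible integer, endpoints included. Thus $s$ is the least admissible integer $\ge e$, where $e=0$ or $e$ is an integer within $1$ of a real root. Root approximation lists $O(1)$ possible values of $e$.

Given $e$, either $s=e$, or $s$ is obtained by keeping a binary prefix of $e$, changing the next bit from $0$ to $1$, and appending the least suffix with the prescribed bits. We test these $O(\ell)$ candidates in parallel. $\square$

### 3. A telescoping sum

Let $\theta\in(0,1)$ be a number with $1/\theta=O(\ell)$, to be fixed in (9). Put $t_j=\theta^j$, and let $J$ be the largest index with $t_J\ge\delta$.

For $a\in X'$, choose charts $T_j(a)$ that $K$-fit $(a,t_j)$, with $T_0(a)=I$. Let $\mathcal S$ be the set of all transitions $T_{j+1}(a)T_j(a)^{-1}$. By (N2), these matrices and their inverses have norm $O(1/\theta)$. So $|\mathcal S|=\ell^{O(1)}$ by (D).

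For $b\in Y'$, put $\mathcal L_0(b)=\{I\}$. For $j\ge1$, let $\mathcal L_j(b)$ consist of the charts that $8K$-fit $(a',t_j)$ for some $a'\in X'$ with $\langle a',b\rangle\le t_j$. By (N4) and (D), each list has $O(1)$ elements. For such $a'$ we have $|\langle z,b\rangle|\le2\|z\|_{a',t_j}$, so $\|T^{-\mathrm T}b\|=O(1)$ for all $T\in\mathcal L_j(b)$.

By (N1), all vectors $T_j(a)a$ lie in a centered cube of side $O(t_j)$. Hence there is a constant $C_1\ge1$, independent of $\theta$, such that
$$|\langle v,T^{-\mathrm T}b\rangle|\le C_1t_j$$
for all $v$ in that cube and all $T\in\mathcal L_j(b)$. Set
$$C_2=C_1+1,\qquad1/\theta=2(C_1+C_2|\mathcal P|).\tag{9}$$

For each $b$, choose an odd prime $p_0(b)$ such that, for every $j<J$, distinct matrices in $\mathcal L_{j+1}(b)\cup\mathcal S\mathcal L_j(b)$ are distinct modulo $p_0(b)$. There are $\ell^{O(1)}$ pairs to separate, and each excludes $O(\ell)$ primes. So we can take $p_0(b)\le\ell^{O(1)}$.

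Say that $(a,b)$ is *matched at level $j$* if some $T_j'\in\mathcal L_j(b)$ is congruent to $T_j(a)$ modulo $p_0(b)$. This $T_j'$ is unique. For a matched pair, define
$$S_j=\langle T_j(a)a,\ (T_j')^{-\mathrm T}b\rangle,\qquad\Delta_{j,p}=\mathbf 1\big[T_j(a)\not\equiv T_j'\ (\mathrm{mod}\ p)\big].$$
Put
$$\Phi_j(a,b)=\begin{cases}S_j+C_2t_j\sum_{p\in\mathcal P}\Delta_{j,p}&\text{if matched at level }j,\\ t_j/2&\text{otherwise.}\end{cases}$$

Then $\Phi_0=\langle a,b\rangle$ and $|\Phi_J|=O(\ell t_J)=O(\ell^2\delta)$. Since $J\le\ell$, it suffices to show that every $\Phi_j-\Phi_{j+1}$ has nonnegative rank $\ell^{O(1)}$.

### 4. One step of the sum

Fix $j<J$, and write $t=t_{j+1}$ and $V=T_{j+1}(a)$. Take a grid of cubes of diameter $c_*\theta t$, where $c_*>0$ is a sufficiently small constant.

Bob announces $p_0$. Alice announces the residue of $T_j(a)$ modulo $p_0$, the transition $G=VT_j(a)^{-1}$, and a grid cube $Q$ containing $Va$. There are $\ell^{O(1)}$ possible messages.

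Bob now knows the matches at levels $j$ and $j+1$. He announces which of them exist, and which case below occurs. On each resulting rectangle the matches depend only on $b$. By (R1), each $\Delta_{j,p}$ and each $1-\Delta_{j+1,p}$, when defined, has nonnegative rank at most $p^{25}$ there.

**Case 1: there is no match at level $j$.** If there is none at level $j+1$ either, the difference is a positive constant. Otherwise,
$$\Phi_j-\Phi_{j+1}=\big(t_j/2-C_2|\mathcal P|t-S_{j+1}\big)+C_2t\sum_p(1-\Delta_{j+1,p}).$$
By (9), the first bracket equals $C_1t-S_{j+1}$, and (R2) applies to it.

In the remaining cases, put $V'=GT_j'$. Then $V'\equiv V\pmod{p_0}$, and
$$S_j=\langle Va,(V')^{-\mathrm T}b\rangle,\qquad\|(V')^{-\mathrm T}b\|=O(1/\theta).\tag{10}$$

**Case 2: $V'\in\mathcal L_{j+1}(b)$.** Then $T_{j+1}'=V'$, so $S_{j+1}=S_j$. Since $G$ is invertible modulo every odd prime, $\Delta_{j+1,p}=\Delta_{j,p}$. Therefore
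$$\Phi_j-\Phi_{j+1}=C_2(t_j-t)\sum_p\Delta_{j,p}.$$

**Case 3: $V'\notin\mathcal L_{j+1}(b)$.** By the choice of $p_0$, there is no match at level $j+1$, so $\Phi_{j+1}=t/2$.

Let $v_0$ be the center of $Q$, and fix a finite $(16K^2)^{-1}$-net $\mathcal Z$ of the unit sphere. Say that $W$ *passes* if:

- $W$ is a chart;
- $Wa'\in Q$ for some $a'\in X'$;
- $(2K)^{-1}<\|W^{-1}z\|_{W^{-1}v_0,\,t}\le2K$ for all $z\in\mathcal Z$.

This test has the form required by Lemma 9. Alice's matrix $V$ passes, by (N3) and the smallness of $c_*$. Bob announces whether $V'$ passes.

*Suppose that $V'$ passes, with witness $a'$.* The net condition implies that $V'$ $4K$-fits $((V')^{-1}v_0,t)$. By (N3), it $8K$-fits $(a',t)$. Since $V'\notin\mathcal L_{j+1}(b)$, we must have
$$\langle V'a',(V')^{-\mathrm T}b\rangle=\langle a',b\rangle>t .$$
By (10) and the smallness of $c_*$, it follows that $\langle v,(V')^{-\mathrm T}b\rangle\ge t/2$ for every $v\in Q$. Thus (R2) applies to the first bracket in
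$$\Phi_j-\Phi_{j+1}=(S_j-t/2)+C_2t_j\sum_p\Delta_{j,p}.$$

*Suppose that $V'$ fails.* Lemma 9 refines the rectangle into $\ell^{O(1)}$ rectangles. On each of them, a fixed prime $p_1\in\mathcal P$ has $\Delta_{j,p_1}=1$. There,
$$\Phi_j-\Phi_{j+1}=(S_j+C_2t_j-t/2)+C_2t_j\sum_{p\ne p_1}\Delta_{j,p}.$$
Since $C_2=C_1+1$, (R2) applies to the first bracket.

In every case the nonnegative rank is $\ell^{O(1)}$. Summing over the rectangles and over $j$ shows that $\langle a,b\rangle-\Phi_J$ has nonnegative rank $\ell^{O(1)}$. This proves Lemma 4. $\square$

## Appendix C. Proof of Lemma 5

We use the $L^2$ smoothing of the planar Radon transform to compare incidence counts, much as in [24].

Let $\mathcal D$ be described by $s$ inequalities. For $p,z,k\in[0,1]$ and $c\in[-2,1]$, put $v=(p,z,1)$ and $y=(-k,1,-c)$. Choose a matrix $Z(v)\in\mathcal D$ within $h$ of $vv^{\mathrm T}/\|v\|^2$, together with feasible auxiliary variables.

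The function $Z\mapsto y^{\mathrm T}Zy$ is nonnegative on $\mathcal D$. By Farkas' lemma, it is a nonnegative combination of $1$ and the $s$ slacks. Evaluating at $Z(v)$ and multiplying by $\|v\|^2$ gives
$$\Big|\sum_{l=0}^s\alpha_l(p,z)\beta_l(k,c)-(z-c-pk)^2\Big|\le\eta:=18h,\tag{11}$$
with $\alpha_l,\beta_l\ge0$. All choices can be made semialgebraic, hence measurable. Extend these functions by zero.

Define
$$I_\tau(\alpha,\beta)=\iiint\alpha(p,z)\,\beta(k,z-pk-\tau)\,dp\,dk\,dz .$$
Take Fourier transforms in the second arguments, with frequency $\xi$. The operator with kernel $e^{2\pi i\xi pk}$ has norm $|\xi|^{-1/2}$ on $L^2(\mathbb R)$, and $|e^{2\pi i\xi\tau}-1|\le4\sqrt{|\xi|\tau}$. For bounded, compactly supported $\alpha,\beta$, Plancherel's theorem therefore gives
$$|I_\tau(\alpha,\beta)-I_0(\alpha,\beta)|\le4\sqrt\tau\,\|\alpha\|_2\|\beta\|_2 .\tag{12}$$

Take $\tau=\sqrt{3\eta}$, which is at most $1$ for small $h$. By (11),
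$$\sum_l\big(I_\tau(\alpha_l,\beta_l)-I_0(\alpha_l,\beta_l)\big)\ge\eta .$$

Fix $l$. Split $\alpha_l$ and $\beta_l$ along the level sets
$$A_i=\{2^i\le\alpha_l<2^{i+1}\},\qquad B_j=\{2^j\le\beta_l<2^{j+1}\}.$$
On both surfaces of integration, (11) gives $\alpha_l\beta_l\le4\eta$. Only pairs with $2^{i+j}\le4\eta$ contribute. By (12),
$$|I_\tau(\alpha_l,\beta_l)-I_0(\alpha_l,\beta_l)|\le16\sqrt\tau\sum_{2^{i+j}\le4\eta}2^{i+j}|A_i|^{1/2}|B_j|^{1/2}=O(\eta\sqrt\tau).$$
The last step uses the Cauchy–Schwarz inequality for each fixed value of $i+j$.

Summing over $l$ gives $\eta=O((s+1)\eta\sqrt\tau)$. Hence $s\ge c_0h^{-1/4}$ for small $h$. $\square$
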